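# How Many Degrees of Freedom Does Long-Horizon Impulse Response Inference Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag-augmented local projections yield asymptotically normal t-statistics, uniformly over stationary and unit root data, if the horizon $h$ is a vanishing fraction of the sample size $T$. This paper shows that no other estimator can remove the restriction on the horizon. In a Gaussian autoregression with a local-to-unity root and $h\propto T$, a t-statistic for the impulse response can be asymptotically standard normal over an interval of local roots only if its standard error diverges. If the standard error converges to a constant, a common Student limit can have at most $T/h-1$ degrees of freedom. This bound is attained. In the vector autoregressive model of Montiel Olea and Plagborg-Møller (2021), and under their assumptions, we construct a randomized estimator whose t-statistic is asymptotically Student with $T/h-1$ degrees of freedom, uniformly over all horizons $h\le T/2$. In the Gaussian near-unit-root case its standard error is asymptotically $\sqrt{h/(T-h)}$, the smallest constant compatible with that many degrees of freedom.

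*Keywords:* impulse response, limit experiment, local projection, long horizon, uniform inference.

## 1 Introduction

Impulse responses are usually reported as an estimate and a standard error, to be combined with a tabulated critical value. Montiel Olea and Plagborg-Møller (2021, henceforth MOPM) justify this practice for lag-augmented versions of the local projections (LPs) of Jordà (2005). They prove that the LP t-statistic is asymptotically standard normal, uniformly over a class of vector autoregressions (VARs) that includes unit roots, provided that $h/T\to0$. They also give evidence that normality fails at a unit root when $h\propto T$.

Is this failure a defect of LP, which a better estimator or standard error could repair? If not, what should replace the normal distribution?

Our first result shows that the failure cannot be repaired. Consider a Gaussian AR(1) model with root $\rho=1+c/T$, and let $h/T\to\kappa>0$. Take any estimator of $\rho^h$ and any standard error. If the t-statistic is asymptotically standard normal for all $c$ in some interval, then the standard error diverges in probability. Such a procedure is uninformative, since $\rho^h\in[0,1]$ when $0\le\rho\le1$.

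Our second result bounds how close to normal a common limit distribution can be, in the same model. If the standard error converges to a finite constant, the absolute moment of order $1/\kappa-1$ of the limit must be infinite. A Student limit therefore has at most $T/h-1$ degrees of freedom, which is three when $T=240$ and $h=60$. A standard error that stays random, but is uniformly bounded in probability, can gain at most one further degree of freedom if local roots on both sides of unity must be covered.

Our third result shows that $T/h-1$ is attainable. Under the assumptions of MOPM, we construct an estimator whose t-statistic is asymptotically Student with $T/h-1$ degrees of freedom, uniformly over their VAR parameter space and over all $h\le T/2$. For $h=o(T)$ this Student law is asymptotically normal, so their conclusion is a limiting case. In the Gaussian AR(1) model the estimator meets the lower bound exactly, in both degrees of freedom and standard error.

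The estimator is randomized, and its tuning is chosen to simplify the proof. Its purpose is to locate the limit of what is possible, and we do not recommend it for applied work. The lower bounds cover randomized procedures too.

**Related Literature.** Xu (2026) extends uniform LP inference to unknown, possibly infinite lag order, and Velez (2025) validates a bootstrap in the AR(1) model. Both require $h=o(T)$ at a unit root. Non-normal limits at $h\propto T$ are known for particular estimators (Richardson and Stock, 1989; Phillips, 1998; Valkanov, 2003). Valid long-horizon confidence sets have been obtained by test inversion (Wright, 2000; Gospodinov, 2004; Pesavento and Rossi, 2006; Mikusheva, 2012). We know of no earlier result that restricts all t-statistics at these horizons, and of no uniform Student approximation.

The lower bounds use the local-to-unity limit experiment (Phillips, 1987; Jeganathan, 1995). Analytic continuation in the parameter is a classical tool for studying similar tests (Linnik, 1968). Hirano and Porter (2012) derive impossibility results from limit experiments for nondifferentiable parameters, whereas our parameter is smooth.

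The construction rests on the additivity of squared Bessel processes (Shiga and Watanabe, 1973; Pitman and Yor, 1982), in the discrete form of autoregressive gamma processes (Gourieroux and Jasiak, 2006). Splitting data into independent parts by means of sufficiency is known as data thinning (Neufeld et al., 2024; Dharamshi et al., 2025). What we add is a rearrangement of the parts in time that produces a pivot. Our use of Skorokhod embedding follows Mikusheva (2007).

**Outline.** Section 2 explains the results in the AR(1) model. Section 3 relates them to other procedures. Section 4 gives the formal statements, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Overview of the Results

This section is informal. Consider the model
$$y_t=\rho y_{t-1}+u_t,\qquad y_0=0,\qquad u_t\overset{i.i.d.}{\sim}N(0,1).\tag{1}$$
If $\rho=1+c/T$ and $h/T\to\kappa$, the impulse response $\rho^h$ tends to $e^{\kappa c}$.

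### 2.1 Why Normality Fails

Under $\rho=1$, the likelihood ratio of $c$ against $0$ converges in distribution to
$$\mathcal L_c=\exp\left(cS-\tfrac12c^2H\right),\qquad S=\tfrac12(W_1^2-1),\qquad H=\int_0^1W_t^2\,dt,\tag{2}$$
where $W$ is a standard Brownian motion. Two features of (2) drive the lower bounds.

**Validity Spreads to Explosive Roots.** The likelihood ratio is analytic in $c$. If a t-statistic has normal moments for all $c$ in an interval, it therefore has them for all real $c$. Ruling out $\rho>1$ in advance does not help.

**Explosive Roots Can Go Unnoticed.** Since $S\ge-1/2$,
$$\mathcal L_c\ge e^{-c}\mathcal L_{-c}\qquad\text{for all }c\ge0.\tag{3}$$
Thus, with probability $e^{-c}$, a sample with root $1+c/T$ looks like a sample with root $1-c/T$. On that event the estimate is of order one, while the true response is $e^{\kappa c}$. With a bounded standard error, the t-statistic then reaches the order $z=e^{\kappa c}$ with probability at least of order $z^{-1/\kappa}$. This is a power tail with index $T/h$. If the standard error is constant, the same bound holds for the density, and the index is $T/h-1$.

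### 2.2 Why Student's Distribution Works

Suppose first that $T=2h$. The forecast error $y_{2h}-\rho^hy_h$ is independent of $y_h$ and has the same normal distribution. Hence
$$y_{2h}/y_h-\rho^h$$
is exactly Cauchy for every $\rho$. This LP with a single observation has $T/h-1=1$ degree of freedom.

At shorter horizons we build a synthetic observation of the same kind. The process $y_t^2$ behaves like a population that grows at rate $\rho^2$ and receives one unit of inflow per period. Its mass can be attributed at random to dates of entry in such a way that the cohorts are independent. Asymptotically, this does not require knowledge of $c$.

We then shift the cohorts in time, so that the first $T-h$ periods of inflow arrive within the first $h$ periods, and add them up. With $\nu=T/h-1$, this produces a pair $(R,R')$ such that
$$R^2\sim v\chi^2_\nu,\qquad R'=\rho^hR+\sqrt v\,Z,$$
where $Z$ is standard normal and independent of $R$. The scale $v$ depends on $\rho$, but it cancels in the ratio: $\sqrt\nu\,(R'/R-\rho^h)$ is Student with $\nu$ degrees of freedom.

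## 3 Comparison With Other Inference Procedures

**Refinements of Local Projection.** The lower bounds do not restrict how the estimator or the standard error is computed. They apply to bias-corrected LP, to autocorrelation-robust and bootstrap standard errors, and to the instrumental variable estimators of Dufour and Wang (2024) and Guo, Wang, and Xu (2026).

**Normal Inference on the Root.** For $\rho$ itself there are informative t-statistics that are asymptotically normal near unity (So and Shin, 1999; Magdalinos and Petrova, 2025). The root is linear in $c$. The obstruction in our problem is the exponential growth of $e^{\kappa c}$.

**Test Inversion and Conservative Inference.** The grid bootstrap (Hansen, 1999; Mikusheva, 2012) uses critical values that depend on the hypothesized parameter, so our bounds do not apply to it. Nor do they exclude conservative intervals. For instance, in model (1) with $|\rho|\le1$, the estimator $y_T/y_{T-h}$ with standard error $\sqrt h/|y_{T-h}|$ has a centered normal t-statistic with variance at most one. Our subject is the property that MOPM establish, namely a limit distribution that is the same for every root.

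**Other Student Approximations.** In methods such as that of Ibragimov and Müller (2010), finite degrees of freedom reflect noise in the standard error. Here they arise even though the innovation variance is known and the standard error is constant.

## 4 General Theory for the VAR($p$) Model

### 4.1 Model and Inference Procedure

Let $y_t\in\mathbb R^n$ satisfy $A(L)y_t=u_t$ for $t=1,\dots,T$, with zero pre-sample values, where $A(L)=I_n-\sum_{j=1}^pA_jL^j$. Let $\beta_1(A,h)'$ be the first row of the coefficient on $L^h$ in $A(L)^{-1}$. The parameter of interest is $\psi(A,h)=w'\beta_1(A,h)$ for a fixed $w\ne0$. We use the parameter space of MOPM.

**Definition 1.** Fix $C>0$ and $\epsilon\in(0,1)$. The set $\mathcal A$ consists of all $A$ such that
$$A(L)=B(L)\{I_n-\operatorname{diag}(\rho_1,\dots,\rho_n)L\},$$
where $|\rho_i|\le1$ and $B(L)$ is a lag polynomial of order $p-1$ whose companion matrix satisfies $\|\mathbf B^j\|\le C(1-\epsilon)^j$ for all $j\ge1$.

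The lag-augmented LP estimator $\hat\psi(h)$ is $w'$ times the coefficient on $y_t$ in the regression of $y_{1,t+h}$ on $y_t,\dots,y_{t-p}$. Let $\hat s(h)$ be its Eicker-Huber-White standard error.

**The Splitting Algorithm.** The inputs are integers $q\ge1$ and $N\ge2q$, and nonzero numbers $x_1,\dots,x_N$. Put $x_0=0$. Give each cohort $i=1,\dots,Nq$ the entry date $d_i=\lceil i/q\rceil$ and the shift
$$\tau_i=\begin{cases}d_i-\lceil i/(N-q)\rceil&\text{if }i\le(N-q)q,\\ N-2q&\text{otherwise.}\end{cases}$$

1. For $k=1,\dots,N$, put $\lambda_k=|x_{k-1}x_k|$. Draw independent counts $M_k\in\{0,1,\dots\}$ with $P(M_k=m)=\lambda_k^{2m}/\{(2m)!\cosh\lambda_k\}$. In particular, $M_1=0$.
2. For $k=1,\dots,N$ in turn, allocate $M_k$ into counts $(M_{ik})_i$ multinomially with probabilities $(\pi_{i,k-1})_i$. Then draw shares $(\pi_{ik})_i$ from the Dirichlet distribution with parameters $M_{ik}+1\{d_i=k\}/(2q)$. A zero parameter gives a zero share.
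3. For $j=q,\dots,2q$, put $R_j=\big(\sum_i\pi_{i,j+\tau_i}\,x_{j+\tau_i}^2\big)^{1/2}$.
4. Draw a sign $\varsigma\in\{-1,1\}$ with mean $\prod_{j=q+1}^{2q}\tanh(R_{j-1}R_j)$. Return $\operatorname{Split}(x)=\varsigma R_{2q}/R_q$.

**The Estimator.** Put $K=\log T$ and $\nu=T/h-1$, and take $T$ large. If $h\le T/\log K$, set $(\tilde\psi(h),\tilde s(h))=(\hat\psi(h),\hat s(h))$. If $T/\log K<h\le T/2$, proceed as follows.

(a) Let $h_0\in\{\lfloor T/K\rfloor,\lfloor T/K\rfloor+1\}$ have the same parity as $h$. Compute the pilot estimate $\hat\psi_0=\hat\psi(h_0)$, and draw $\zeta$ uniformly from $[1,2]$.

(b) If $|\hat\psi_0|<\zeta K^{-1/4}$, the response is negligible. Set $\tilde s(h)=K^{-1/8}$ and $\tilde\psi(h)=K^{-1/8}t_\circ$, where $t_\circ$ is an independent Student draw with $\nu$ degrees of freedom.

(c) Otherwise, put $\ell=2\lceil T^{19/20}\rceil$, $N=\lfloor T/\ell\rfloor$, $q=\lfloor h/\ell\rfloor$, $b=2\lceil T^{3/4}\rceil$ and $N_b=\lfloor T/b\rfloor$. Compute
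$$\hat\omega^2=\frac1{N_bb}\sum_{j=1}^{N_b}(y_{1,jb}-y_{1,(j-1)b})^2,\qquad\hat x_k=\frac{y_{1,k\ell}}{\hat\omega\sqrt\ell},\quad k=1,\dots,N.$$
Set $\tilde\psi(h)=\hat\psi_0\operatorname{Split}(\hat x)$ and $\tilde s(h)=|\hat\psi_0|/\sqrt\nu$. If $\hat\omega$ or some $\hat x_k$ is zero, set $\tilde\psi(h)=0$.

### 4.2 Assumptions

The distribution of the innovations is held fixed. The following conditions are needed only for the positive result.

**Assumption 1.** $\{u_t\}$ is a strictly stationary martingale difference sequence, $\Sigma=E(u_tu_t')$ is positive definite, $E\|u_t\|^4<\infty$, and $\{u_t\otimes u_t\}$ has absolutely summable autocovariances.

**Assumption 2.** For any $A_T\in\mathcal A$ and any positive integers $h_T=o(T)$, we have $\{\hat\psi(h_T)-\psi(A_T,h_T)\}/\hat s(h_T)\Rightarrow N(0,1)$ and $\hat s(h_T)=O_p(\sqrt{h_T/T})$.

Both follow from Assumptions 1–3 of MOPM, with the third as modified in their corrigendum. Our Assumption 1 is contained in their first two. Our Assumption 2 is their Proposition 1(ii), together with their Lemmas A.2, E.4 and E.5 for the rate. Their Appendix C verifies their third assumption in model (1).

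### 4.3 Main Results

The lower bounds need only the submodel (1). Let $P_{T,c}$ denote the distribution of the data when $\rho=1+c/T$, and let $F_\nu$ be the Student distribution function with $\nu>0$ degrees of freedom.

**Definition 2.** A *procedure* is a sequence of statistics $\hat\beta_T\in\mathbb R$ and $\hat s_T\in(0,\infty)$, which may depend on random numbers drawn independently of the data. Given horizons $h_T$, it is *pivotal on $I\subseteq\mathbb R$ with limit $F$* if $(\hat\beta_T-\rho^{h_T})/\hat s_T\Rightarrow F$ under $P_{T,c}$ for every $c\in I$.

Uniform convergence over $\rho\in[0,1]$ implies that a procedure is pivotal on $(-\infty,0]$.

**Proposition 1.** *In model (1), let $h_T/T\to\kappa\in(0,\infty)$. Consider a procedure that is pivotal with limit $F$ on an interval $I$ of positive length.*

*(i) If $F$ is standard normal, then $\hat s_T\to\infty$ in probability under every $P_{T,c}$.*

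*(ii) Suppose that $\hat s_T$ converges in probability under $P_{T,0}$ to a finite constant $s$. Then $s>0$, and $F$ has a real-analytic density $f$ with*
$$f(z-x)\ge\exp\{-\kappa^{-1}\operatorname{arsinh}(sx/2)\}\,f(z)\qquad\text{for all }z\in\mathbb R,\ x\ge0.\tag{4}$$
*Consequently $\kappa<1$ and $\int|z|^{1/\kappa-1}dF(z)=\infty$. If $F=F_\nu$, then*
$$\nu\le\frac1\kappa-1\qquad\text{and}\qquad s\ge\frac{\kappa(\nu+1)}{\sqrt\nu}.\tag{5}$$

*(iii) Suppose instead that $I\supseteq(-\infty,0]$ and*
$$\lim_{D\to\infty}\ \sup_{c\le0}\ \limsup_{T\to\infty}P_{T,c}(\hat s_T>D)=0.$$
*Then some absolute moment of $F$ is infinite. If $I=\mathbb R$, then $\liminf_{z\to\infty}z^{1/\kappa}F(-z)>0$, so that $F=F_\nu$ requires $\nu\le1/\kappa$.*

*Proof.* See Appendix A.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Then*
$$\sup_{A\in\mathcal A}\ \sup_{1\le h\le T/2}\ \sup_{x\in\mathbb R}\left|P_A\left(\frac{\tilde\psi(h)-\psi(A,h)}{\tilde s(h)}\le x\right)-F_{T/h-1}(x)\right|\to0,$$
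*and $\tilde s(h)=O_p(\sqrt{h/T})$ uniformly over the same $A$ and $h$.*

*In model (1) with $w=1$, if $h_T\le T/2$ and $h_T/T\to\kappa>0$, the procedure is pivotal on $\mathbb R$ with limit $F_{1/\kappa-1}$, and $\tilde s(h_T)\to\sqrt{\kappa/(1-\kappa)}$ in probability under every $P_{T,c}$.*

*Proof.* See Appendix B.

**Remarks.**

1. For every $\kappa\in(0,1/2]$, the procedure in Proposition 2 turns both inequalities in (5) into equalities. Its limiting standard error is $\sqrt{h/(T-h)}$, the unit root standard deviation of lag-augmented LP at horizons $h=o(T)$. That formula thus survives at long horizons, with a different estimator and different critical values.

2. Proposition 1 applies to the response of $y_{1,t}$ to its own innovation in any VAR class that contains the models $A(L)=I_n-\operatorname{diag}(\rho,0,\dots,0)L$, $|\rho|\le1$, with i.i.d. $N(0,I_n)$ innovations. In those models the other series are independent random numbers. The condition $h/T\to0$ in MOPM is therefore necessary for any uniformly normal t-statistic whose standard error does not diverge.

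3. Parts (i) and (ii) need only an arbitrarily short interval $I$. It may lie entirely in the stationary region $c<0$.

## 5 Conclusion and Directions for Future Research

Near a unit root, the horizons covered by lag-augmented LP are the only ones at which a t-statistic with a bounded standard error can be uniformly asymptotically normal. For longer horizons up to $T/2$, a Student limit is still available. With a convergent standard error, the largest possible number of degrees of freedom is $T/h-1$.

Three questions remain open. For standard errors that stay random, we have not closed the gap between $T/h-1$ and $T/h$. For such standard errors the bound $T/h$ also uses roots above unity; without them we show only that some moment must be infinite. Finally, we do not know whether the bounds (5) are attained when $T/2<h<T$.

## Appendix A: Proof of Proposition 1

**The Limit Experiment.** We have $dP_{T,c}/dP_{T,0}=\exp(cS_T-c^2H_T/2)$, where
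$$S_T=T^{-1}\sum_{t=1}^Ty_{t-1}(y_t-y_{t-1}),\qquad H_T=T^{-2}\sum_{t=1}^Ty_{t-1}^2.$$
Under $P_{T,0}$, this pair converges in distribution to $(S,H)$ in (2). The variable $\mathcal L_c>0$ is the density, with respect to Wiener measure, of the law of the Ornstein-Uhlenbeck process $dJ_t=cJ_tdt+dW_t$, $J_0=0$. Hence $E\mathcal L_c=1$, and $P_{T,c}$ and $P_{T,0}$ are mutually contiguous by Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4).

Put $U_T=\hat\beta_T/\hat s_T$ and $V_T=1/\hat s_T$. The t-statistic is $U_T-(1+c/T)^{h_T}V_T$. By contiguity it is tight under $P_{T,0}$ for each $c\in I$. Two different values of $c$ give coefficients with different limits, so $(U_T,V_T)$ is tight.

Take any subsequence along which $(U_T,V_T,S_T,H_T)$ converges in distribution under $P_{T,0}$. Let the limit $(U,V,S,H)$ have law $Q_0$, and note that $V\ge0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_{T,c}$ is $Q_c$, where $dQ_c=\mathcal L_c\,dQ_0$. Write $E_c$ for expectation under $Q_c$. Then
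$$U-e^{\kappa c}V\sim F\quad\text{under }Q_c,\qquad c\in I.\tag{6}$$

**Continuation of Moments.** Suppose that $F$ has finite moments $\mu_k$ of all orders. Apply (6) at two points of $I$. By Lemma A.1 below, two linearly independent combinations of $U$ and $V$ have all moments under every $Q_c$, so $U$ and $V$ do too. By the same lemma,
$$c\mapsto E_c(U-e^{\kappa c}V)^k=\sum_{j=0}^k\binom kj(-e^{\kappa c})^jE_c(U^{k-j}V^j)$$
is real-analytic on $\mathbb R$. It is constant on $I$, and therefore
$$E_c(U-e^{\kappa c}V)^k=\mu_k\qquad\text{for all }c\in\mathbb R,\ k\in\mathbb N.\tag{7}$$

**Part (i).** Suppose that $Q_0(V>0)>0$. For some $D$, the event $G=\{|U|\le D,\ V\ge1/D,\ H\le D\}$ then has positive probability. On $G$ we have $\mathcal L_c\ge\exp(-c/2-c^2D/2)$ for $c\ge0$. For even $k$, the normal moments satisfy $\mu_k\le k^{k/2}$. Apply (7) with $c=\sqrt k$, restrict the expectation to $G$, and take $k$-th roots. For large even $k$ this gives
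$$\sqrt k\ \ge\ Q_0(G)^{1/k}\exp\left(-\frac1{2\sqrt k}-\frac D2\right)\left(\frac{e^{\kappa\sqrt k}}D-D\right),$$
which fails as $k\to\infty$. Hence $V=0$ almost surely. This holds for every subsequential limit, so $V_T\to0$ in probability under $P_{T,0}$. Contiguity extends the conclusion to every $P_{T,c}$.

**Part (ii).** Tightness of $V_T$ gives $s>0$, and then $V=1/s$. By (6),
$$Q_c(U\le u)=F(u-e^{\kappa c}/s),\qquad u\in\mathbb R,\ c\in I.\tag{8}$$
By Lemma A.1, the left side is real-analytic in $c\in\mathbb R$.

Fix $c_0$ in the interior of $I$. Given $z$, take $u=z+e^{\kappa c_0}/s$. The map $c\mapsto u-e^{\kappa c}/s$ has an analytic inverse near $c_0$, so (8) shows that $F$ is analytic near $z$. Thus $F$ is analytic on $\mathbb R$. Both sides of (8) are now analytic in $c$, so (8) holds for every real $c$.

It follows that $U$ has the continuous density $f(u-e^{\kappa c}/s)$ under $Q_c$. By (3),
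$$f(u-e^{\kappa c}/s)\ge e^{-c}f(u-e^{-\kappa c}/s),\qquad c\ge0.$$
Setting $z=u-e^{-\kappa c}/s$ and $x=2\sinh(\kappa c)/s$ gives (4).

Since $\exp\{\operatorname{arsinh}(sx/2)\}\le1+sx$, we obtain $f(z-x)\ge(1+sx)^{-1/\kappa}f(z)$. Taking any $z$ with $f(z)>0$ shows that $\kappa<1$ and that the absolute moment of order $1/\kappa-1$ is infinite. For $F=F_\nu$ this means $\nu\le1/\kappa-1$.

Finally, taking logarithms in (4) and letting $x\downarrow0$ gives $f'(z)/f(z)\le s/(2\kappa)$. For the Student density, $f'/f$ equals $(\nu+1)/(2\sqrt\nu)$ at $z=-\sqrt\nu$. This proves (5).

**Part (iii).** By the assumption on $\hat s_T$ and the portmanteau theorem, we can choose $D$ such that $Q_{-c}(V\ge1/D)\ge3/4$ for all $c\ge0$. Enlarge $D$ so that $F(D)\ge3/4$. Put $z_c=2\sinh(\kappa c)/D-D$, and write
$$U-e^{\kappa c}V=(U-e^{-\kappa c}V)-2\sinh(\kappa c)V.$$
By (6), this is at most $-z_c$ with $Q_{-c}$-probability at least $1/2$. By (3),
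$$Q_c(U-e^{\kappa c}V\le-z_c)\ge e^{-c}/2,\qquad c\ge0.\tag{9}$$
Note that $z_c$ is continuous in $c$, and $z_c\sim e^{\kappa c}/D$ as $c\to\infty$.

If all moments of $F$ were finite, (7) and (9) would give $\mu_k\ge z_c^ke^{-c}/2$ for even $k$ and large $c$. The right side diverges when $k>1/\kappa$, a contradiction. If $I=\mathbb R$, then (6) and (9) give $F(-z_c)\ge e^{-c}/2$, which is the stated tail bound. Since $F_\nu(-z)$ is of order $z^{-\nu}$, a Student limit requires $\nu\le1/\kappa$. ∎

**Lemma A.1 (Analyticity).** *If a random variable $Y$ has finite moments of all orders under some $Q_{c_0}$, then it has them under every $Q_c$, and $c\mapsto E_cY$ is real-analytic on $\mathbb R$.*

*Proof.* Fix $\bar c$ and let $|c_0|\le\bar c$. For complex $z$ with $|z|\le\delta\le1$,
$$|\mathcal L_{c_0+z}/\mathcal L_{c_0}|\le\exp\{\delta(\bar c+1)(|S|+H)\}.$$
Under $Q_{c_0}$, the pair $(S,H)$ is distributed as in (2) with $W$ replaced by $J$. Gronwall's inequality gives $\sup_{t\le1}|J_t|\le e^{\bar c}\sup_{t\le1}|W_t|$. So $|S|+H$ is stochastically dominated by $\frac12+\frac32e^{2\bar c}\sup_{t\le1}W_t^2$, which has a finite exponential moment. Hence, for some $\delta>0$ that depends only on $\bar c$, the displayed bound is square integrable under $Q_{c_0}$.

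By Cauchy-Schwarz, $Y$ has all moments under $Q_c$ for $|c-c_0|\le\delta$. By dominated convergence, $E_{c_0}(Y\mathcal L_{c_0+z}/\mathcal L_{c_0})$ is holomorphic on $|z|<\delta$. Finitely many such steps reach any point of $[-\bar c,\bar c]$, and $\bar c$ is arbitrary. ∎

## Appendix B: Proof of Proposition 2

**Notation.** Write $\rho=\rho_1$, $r=|\rho|$ and $\|X\|_2=(EX^2)^{1/2}$. Let $\phi_j'$ be the first row of the coefficient on $L^j$ in $B(L)^{-1}$. Definition 1 gives
$$\beta_1(A,k)=\sum_{j=0}^k\rho^{k-j}\phi_j,\qquad\|\phi_j\|=O((1-\epsilon)^j).\tag{10}$$
Constants in $O(\cdot)$ terms do not depend on $A$, $h$ or the time index.

**Proof.** It suffices to consider arbitrary sequences $A_T\in\mathcal A$ and $h=h_T\le T/2$, passing to subsequences as needed. We may assume that $\nu\to\nu_\infty\in[1,\infty]$. By Pólya's theorem, it is enough to show that the t-statistic converges to $F_{\nu_\infty}$, where $F_\infty$ is standard normal.

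If $h\le T/\log K$ along the sequence, then $\nu_\infty=\infty$ and Assumption 2 gives both claims. So assume that $h>T/\log K$, which implies $\nu<\log K$.

Put $\psi_0=\psi(A,h_0)$. Assumption 2 gives $\hat\psi_0-\psi_0=O_p(K^{-1/2})$. By (10), and since $h-h_0$ is even and positive for large $T$,
$$|\psi_0|=O\big(\max\{r,1-\epsilon/2\}^{h_0}\big),\qquad\psi(A,h)=r^{h-h_0}\psi_0+O((1-\epsilon)^{h_0}).\tag{11}$$
In particular $\hat\psi_0=O_p(1)$. We also have $1/\nu\le2h/T$ and $K^{-1/8}=o(\sqrt{h/T})$. Hence $\tilde s(h)=O_p(\sqrt{h/T})$.

Define the event $\mathcal E=\{|\psi_0|\ge\zeta K^{-1/4}\}$, which depends only on $\zeta$. The probability that $\mathcal E$ differs from the event that step (c) is used is at most
$$E\min\{1,K^{1/4}|\hat\psi_0-\psi_0|\}\to0.$$
On the complement of $\mathcal E$, (11) gives $\psi(A,h)=O(K^{-1/4})$. There the t-statistic of step (b) equals $t_\circ+O(K^{-1/8})$. This settles the case in which $|\psi_0|<K^{-1/4}$ along the sequence.

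Suppose instead that $|\psi_0|\ge K^{-1/4}$. The first bound in (11) then forces $1-r=O(K\log K/T)$, so Lemma B.3 below applies. Moreover, (11) gives
$$\psi(A,h)/\hat\psi_0=r^{h-h_0}+O_p(K^{-1/4}).$$
For $0<i\le j$ and $r\in[0,1]$ we have $0\le r^i-r^j\le(j-i)/j$. Hence $r^{h-h_0}-r^{q\ell}=O(\log K/K)$. Put $\nu_*=N/q-1$. Since $q\to\infty$, we have $\nu_*/\nu\to1$. By Lemma B.3 and $\nu<\log K$, the t-statistic of step (c) is
$$\operatorname{sign}(\hat\psi_0)\sqrt\nu\left\{\operatorname{Split}(\hat x)-\frac{\psi(A,h)}{\hat\psi_0}\right\}=\operatorname{sign}(\psi_0)\,t_*+o_p(1),$$
where $t_*\sim F_{\nu_*}$. Both $\operatorname{sign}(\psi_0)t_*$ and $t_\circ$ converge in distribution to $F_{\nu_\infty}$, and $\zeta$ is independent of them. The t-statistic therefore converges to $F_{\nu_\infty}$.

For the last claim, Assumption 2 gives $\hat\psi_0\to1$ in probability under $P_{T,0}$. By contiguity the same holds under every $P_{T,c}$. So step (c) is used with probability approaching one, and $\tilde s(h_T)\sqrt\nu\to1$. Since $r^{q\ell}$ and $\rho^{h_T}$ both tend to $e^{\kappa c}$, Lemma B.3 completes the proof. ∎

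**Lemma B.1 (Exact Student pivot).** *Let $a>0$, $x_0=0$ and $x_k=ax_{k-1}+\sqrt a\,Z_k$ for $k=1,\dots,N$, where the $Z_k$ are i.i.d. $N(0,1)$. Let $N\ge2q$ and $\nu_*=N/q-1$. Then*
$$\sqrt{\nu_*}\,\{\operatorname{Split}(x)-a^q\}\sim F_{\nu_*}.$$

*Proof.* Define a *gamma chain with inflow* $\delta_1,\delta_2,\dots\ge0$ as follows. Start from $G_0=0$. Given the past, draw $M_k$ from the Poisson distribution with mean $a^2G_{k-1}$. Then draw $G_k$ from the gamma distribution with unit scale and shape $M_k+\delta_k/2$, where shape zero means $G_k=0$. We use two facts.

- A sum of independent gamma chains, together with the sum of their counts, is a gamma chain with the summed inflow. This follows from the additivity of Poisson and gamma variables.
- When the inflow is one, the transition law of $G_k$ is that of $x_k^2/(2a)$. This is the Poisson mixture representation of the noncentral $\chi^2_1$ distribution.

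*Step 1: The cohorts are independent.* Let $(M_{ik},G_{ik})_k$, $i=1,\dots,Nq$, be independent gamma chains, where chain $i$ has inflow $1\{d_i=k\}/q$. Their total $(M_k,G_k)_k$ has inflow one at each date, so we may identify $G_k$ with $x_k^2/(2a)$.

Given the path $(G_k)_k$, the total counts are independent. Using $m!\,\Gamma(m+\frac12)=\sqrt\pi\,(2m)!/4^m$, their probabilities are proportional to
$$\frac{(a^2G_{k-1}G_k)^m}{m!\,\Gamma(m+\frac12)}\ \propto\ \frac{(4a^2G_{k-1}G_k)^m}{(2m)!}=\frac{\lambda_k^{2m}}{(2m)!}.$$
This is step 1 of the algorithm.

Now put $\pi_{ik}=G_{ik}/G_k$. Given the past of all chains, the law of $M_k$ depends only on $G_{k-1}$. Given also $M_k$, the counts $(M_{ik})_i$ are multinomial with probabilities $(\pi_{i,k-1})_i$. Given these counts, the law of $G_k$ depends only on $M_k$, and $G_k$ is independent of the shares $(\pi_{ik})_i$, which are Dirichlet. The joint law thus factors into the law of the totals and step 2 of the algorithm. We conclude that the array $\pi_{ik}x_k^2/(2a)$ produced by the algorithm has the law of the array $G_{ik}$.

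*Step 2: Shifting the cohorts.* We first check that $0\le\tau_i\le N-2q$. This is clear for $i>(N-q)q$. For other $i$, the lower bound follows from $N-q\ge q$. For the upper bound, put $j=(N-q)q-i\ge0$ and note that
$$\tau_i=N-2q-\big\{\lfloor j/q\rfloor-\lfloor j/(N-q)\rfloor\big\}\le N-2q.$$

The shifted entry dates $d_i-\tau_i$ take each value in $\{1,\dots,q\}$ exactly $N-q$ times. They take each value in $\{q+1,\dots,2q\}$ exactly $q$ times. Since $d_i>\tau_i$, we have $G_{i,\tau_i}=0$. The shifted processes $(G_{i,j+\tau_i})_{j=0}^{2q}$ are therefore independent gamma chains. Their sum $\bar G_j$ has inflow $\nu_*$ for $j\le q$ and inflow one for $q<j\le2q$. By Step 1, $(R_j^2)_{j=q}^{2q}$ has the law of $(2a\bar G_j)_{j=q}^{2q}$.

*Step 3: The denominator.* For $j\le q$ and $z\ge0$,
$$E(e^{-z\bar G_j}\mid\bar G_{j-1})=(1+z)^{-\nu_*/2}\exp\left(-\frac{a^2z}{1+z}\bar G_{j-1}\right).$$
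By induction, $Ee^{-z\bar G_j}=(1+v_jz)^{-\nu_*/2}$, where $v_j=\sum_{k=0}^{j-1}a^{2k}$. Hence $R_q^2\sim av_q\chi^2_{\nu_*}$.

*Step 4: The numerator.* Given $R_q$, the path $(R_j)_{j=q}^{2q}$ has the law of $(|x_j'|)_{j=q}^{2q}$, where $x_q'=R_q$ and $x_j'=ax_{j-1}'+\sqrt a\,Z_j'$ with new i.i.d. standard normal $Z_j'$. The transition density of $x'$ equals $\exp(x_{j-1}'x_j')$ times a function of the absolute values. Given the absolute values, the signs of the products $x_{j-1}'x_j'$ are therefore independent, with means $\tanh(R_{j-1}R_j)$. Their product is the sign of $x_{2q}'$, and it has the law of $\varsigma$.

Thus, given $R_q$, the variable $\varsigma R_{2q}$ is normal with mean $a^qR_q$ and variance $av_q$. By Step 3, $\operatorname{Split}(x)-a^q$ is distributed as $Z/(\chi^2_{\nu_*})^{1/2}$, with $Z$ standard normal and independent of the denominator. ∎

**Lemma B.2 (Stability).** *Suppose that $\big|\log|\hat x_k/x_k|\big|\le\eta\le1$ for $k=1,\dots,N$. Then the runs of the algorithm on $x$ and $\hat x$ can be coupled so that*
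$$e^{-2\eta}\le\operatorname{Split}(\hat x)/\operatorname{Split}(x)\le e^{2\eta}$$
*with probability at least $1-\eta(q+4\sum_k|x_k|)$.*

*Proof.* The laws of $2M_k$ form an exponential family with natural parameter $\log\lambda$. Their variance is $\lambda\tanh\lambda+\lambda^2/\cosh^2\lambda\le2\lambda$. The total variation distance therefore grows at rate at most $\frac12\sqrt{2\lambda}$ in $\log\lambda$.

Replacing $x$ by $\hat x$ changes $\log\lambda_k$ by at most $2\eta$. So the two laws of $M_k$ differ in total variation by at most $\sqrt2\,e\,\eta\sqrt{\lambda_k}\le4\eta\sqrt{\lambda_k}$. Since $\sum_k\sqrt{\lambda_k}\le\sum_k|x_k|$, all counts can be made to agree except with probability $4\eta\sum_k|x_k|$.

When they agree, use the same shares in both runs. Each $\log R_j$ then changes by at most $\eta$. The derivative of $\tanh\lambda$ with respect to $\log\lambda$ is at most one, so the mean of $\varsigma$ changes by at most $2q\eta$. The signs can thus be made to agree except with probability $q\eta$. ∎

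**Lemma B.3 (Approximation near the unit circle).** *Let Assumption 1 hold, and let $T/\log K<h\le T/2$. Suppose either that $A_T\in\mathcal A$ with $1-r\le K^2/T$, or that model (1) holds with $\rho=1+c/T$ for a fixed $c$. Then, on an extended probability space, there is $t_*\sim F_{\nu_*}$ with $\nu_*=N/q-1$ such that*
$$\operatorname{Split}(\hat x)=r^{q\ell}+t_*/\sqrt{\nu_*}+O_p(K^4T^{-1/10}).$$

*Proof.* In both cases $|1-r|\le K^2/T$ for large $T$, and $r^T=O(1)$.

*Step 1: Martingale approximation.* Put $\theta=\sum_{j\ge0}\rho^{-j}\phi_j$. By (10), $\theta$ is bounded and
$$\|\beta_1(A,k)-\rho^k\theta\|=O((1-\epsilon)^k).$$
The vector $\theta'$ is the first row of $B(1/\rho)^{-1}$, and $B(1/\rho)$ is bounded. So $\|\theta\|$ is bounded away from zero, and so is $\omega=(\theta'\Sigma\theta)^{1/2}$.

Define $\xi_s=\operatorname{sign}(\rho)^s\,\theta'u_s/\omega$. These are martingale differences with unit variance and bounded fourth moments. Since $y_{1,t}=\sum_{s=1}^t\beta_1(A,t-s)'u_s$, we have for even $t$
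$$\Big\|y_{1,t}/\omega-\sum_{s=1}^tr^{t-s}\xi_s\Big\|_2=O(1).$$

*Step 2: Gaussian approximation.* We use the Skorokhod embedding for martingales (Kallenberg, 2002, Theorem 14.16). It provides a Brownian motion $W$ and stopping times $0=\sigma_0\le\sigma_1\le\cdots$ such that $\sum_{s\le t}\xi_s=W_{\sigma_t}$. Given the past of $(\xi,\sigma)$, the increment $\sigma_s-\sigma_{s-1}$ has mean $m_s=E(\xi_s^2\mid\xi_1,\dots,\xi_{s-1})$. Its second moment is at most $4E\xi_s^4$. Write
$$\sigma_t-t=\sum_{s\le t}(\sigma_s-\sigma_{s-1}-m_s)+\sum_{s\le t}(m_s-\xi_s^2)+\sum_{s\le t}(\xi_s^2-1).$$
The first two sums are martingales with variance $O(t)$. The third has variance $O(t)$ by Assumption 1. Hence
$$\|W_{\sigma_t}-W_t\|_2^2=E|\sigma_t-t|=O(T^{1/2}).$$

Let $g_t=\sum_{s=1}^tr^{t-s}(W_s-W_{s-1})$. Summation by parts, together with $|1-r|\sum_{j<T}r^j=O(1)$, gives
$$\|y_{1,t}/\omega-g_t\|_2=O(T^{1/4})\qquad\text{for even }t\le T.\tag{12}$$

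*Step 3: The scale estimate.* We have $g_t-g_{t-1}=W_t-W_{t-1}+(r-1)g_{t-1}$ and $\|g_t\|_2=O(T^{1/2})$. By (12), the increment $(y_{1,jb}-y_{1,(j-1)b})/\omega$ thus differs from $W_{jb}-W_{(j-1)b}$ by
$$O(T^{1/4}+bK^2T^{-1/2})=O(K^2T^{1/4})$$
in the norm $\|\cdot\|_2$. The triangle inequality in $\mathbb R^{N_b}$ gives
$$\hat\omega/\omega=(\chi^2_{N_b}/N_b)^{1/2}+O_p(K^2T^{1/4}b^{-1/2})=1+O_p(K^2T^{-1/8}).\tag{13}$$

*Step 4: The ideal input.* Put $a=r^\ell$, $\gamma=r^{-\ell}\sum_{j=0}^{\ell-1}r^{2j}$ and $x_k=g_{k\ell}/\sqrt\gamma$. Then $x$ satisfies the hypothesis of Lemma B.1 exactly. Hence $\operatorname{Split}(x)=r^{q\ell}+t_*/\sqrt{\nu_*}$ with $t_*\sim F_{\nu_*}$, and this is $O_p(1)$ because $\nu_*\ge1$. By symmetry of the exponents,
$$\gamma=r^{-1}\sum_{j=0}^{\ell-1}\cosh\{(2j-\ell+1)\log r\}=\ell\,\{1+O(K^4T^{-1/10})\}.\tag{14}$$

Each $x_k$ is centered normal, with variance at least $a\to1$ and at most $O(N)$. Therefore
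$$1/\min_k|x_k|=O_p(N),\qquad\sum_k|x_k|=O_p(N^{3/2})=O_p(T^{3/40}).$$
By (12), $\max_k|y_{1,k\ell}/\omega-g_{k\ell}|=O_p(N^{1/2}T^{1/4})$. It follows that
$$\max_k\left|\frac{y_{1,k\ell}}{\omega g_{k\ell}}-1\right|=O_p(N^{3/2}T^{1/4}\ell^{-1/2})=O_p(T^{-3/20}).\tag{15}$$

*Step 5: Conclusion.* We have
$$\frac{\hat x_k}{x_k}=\frac{\omega}{\hat\omega}\sqrt{\frac\gamma\ell}\;\frac{y_{1,k\ell}}{\omega g_{k\ell}}.$$
By (13)–(15), $\eta=\max_k\big|\log|\hat x_k/x_k|\big|=O_p(K^4T^{-1/10})$. Hence
$$\eta\Big(q+4\sum_k|x_k|\Big)=O_p(K^4T^{-1/40})=o_p(1).$$
Apply Lemma B.2 conditionally on $(x,\hat x)$. This gives $\operatorname{Split}(\hat x)=\operatorname{Split}(x)\{1+O_p(\eta)\}$, which proves the lemma. ∎

## References

Dharamshi, A., A. Neufeld, K. Motwani, L. L. Gao, D. Witten, and J. Bien (2025): "Generalized Data Thinning Using Sufficient Statistics," *Journal of the American Statistical Association*, 120, 511–523.

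Dufour, J.-M. and E. Wang (2024): "Simple Robust Two-Stage Estimation and Inference for Generalized Impulse Responses and Multi-Horizon Causality," arXiv:2409.10820.

Gospodinov, N. (2004): "Asymptotic Confidence Intervals for Impulse Responses of Near-Integrated Processes," *Econometrics Journal*, 7, 505–527.

Gourieroux, C. and J. Jasiak (2006): "Autoregressive Gamma Processes," *Journal of Forecasting*, 25, 129–152.

Guo, J., E. Wang, and K.-L. Xu (2026): "Intentionally Overidentifying Local Projections," arXiv:2610.13269.

Hansen, B. E. (1999): "The Grid Bootstrap and the Autoregressive Model," *Review of Economics and Statistics*, 81, 594–607.

Hirano, K. and J. R. Porter (2012): "Impossibility Results for Nondifferentiable Functionals," *Econometrica*, 80, 1769–1790.

Ibragimov, R. and U. K. Müller (2010): "t-Statistic Based Correlation and Heterogeneity Robust Inference," *Journal of Business & Economic Statistics*, 28, 453–468.

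Jeganathan, P. (1995): "Some Aspects of Asymptotic Theory with Applications to Time Series Models," *Econometric Theory*, 11, 818–887.

Jordà, Ò. (2005): "Estimation and Inference of Impulse Responses by Local Projections," *American Economic Review*, 95, 161–182.

Kallenberg, O. (2002): *Foundations of Modern Probability*, 2nd ed., Springer.

Linnik, Yu. V. (1968): *Statistical Problems with Nuisance Parameters*, American Mathematical Society.

Magdalinos, T. and K. Petrova (2025): "Uniform Inference with General Autoregressive Processes," Federal Reserve Bank of New York Staff Report 1151.

Mikusheva, A. (2007): "Uniform Inference in Autoregressive Models," *Econometrica*, 75, 1411–1452.

Mikusheva, A. (2012): "One-Dimensional Inference in Autoregressive Models With the Potential Presence of a Unit Root," *Econometrica*, 80, 173–212.

Montiel Olea, J. L. and M. Plagborg-Møller (2021): "Local Projection Inference Is Simpler and More Robust Than You Think," *Econometrica*, 89, 1789–1823. With supplement and corrigendum, arXiv:2007.13888.

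Neufeld, A., A. Dharamshi, L. L. Gao, and D. Witten (2024): "Data Thinning for Convolution-Closed Distributions," *Journal of Machine Learning Research*, 25(57), 1–35.

Pesavento, E. and B. Rossi (2006): "Small-Sample Confidence Intervals for Multivariate Impulse Response Functions at Long Horizons," *Journal of Applied Econometrics*, 21, 1135–1155.

Phillips, P. C. B. (1987): "Towards a Unified Asymptotic Theory for Autoregression," *Biometrika*, 74, 535–547.

Phillips, P. C. B. (1998): "Impulse Response and Forecast Error Variance Asymptotics in Nonstationary VARs," *Journal of Econometrics*, 83, 21–56.

Pitman, J. and M. Yor (1982): "A Decomposition of Bessel Bridges," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59, 425–457.

Richardson, M. and J. H. Stock (1989): "Drawing Inferences from Statistics Based on Multiyear Asset Returns," *Journal of Financial Economics*, 25, 323–348.

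Shiga, T. and S. Watanabe (1973): "Bessel Diffusions as a One-Parameter Family of Diffusion Processes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27, 37–46.

So, B. S. and D. W. Shin (1999): "Cauchy Estimators for Autoregressive Processes with Applications to Unit Root Tests and Confidence Intervals," *Econometric Theory*, 15, 165–176.

Valkanov, R. (2003): "Long-Horizon Regressions: Theoretical Results and Applications," *Journal of Financial Economics*, 68, 201–232.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

Velez, A. (2025): "The Local Projection Residual Bootstrap for AR(1) Models," arXiv:2309.01889.

Wright, J. H. (2000): "Confidence Intervals for Univariate Impulse Responses With a Near Unit Root," *Journal of Business & Economic Statistics*, 18, 368–373.

Xu, K.-L. (2026): "Local Projection Based Inference under General Conditions," Manuscript, Indiana University.
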